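# The Resonance Gap in Chaotic Scattering with Time-Reversal Symmetry: Edge Correlations and the Narrowest Resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the effective Hamiltonian $H-i\gamma VV^T$ with a GOE matrix $H$, real Gaussian amplitudes $V$ and fixed coupling $\gamma$. The number of channels is asymptotically a fraction in $(0,1)$ of the number $N$ of resonances. At the band centre, where the cloud of resonances comes closest to the real axis, we prove that all correlation functions converge on the scale $N^{-1/2}$. The limits are explicit and free of parameters. They equal the edge correlations of complex symmetric Gaussian matrices and differ from those of the Ginibre ensemble. The narrowest resonance lies inside the gap, at a depth of order $(\ln N/N)^{1/2}$. We determine this depth and prove that its fluctuations follow the Gumbel law.

## 1. Introduction

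The Wigner time delay of a system with $M$ open channels is a sum over its resonances $E_n-i\Gamma_n/2$,
$$Q(E)=\frac1M\sum_{n=1}^N\frac{\Gamma_n}{(E-E_n)^2+\Gamma_n^2/4}.$$
The smallest width $\Gamma_{\min}$ fixes the strip in which $Q$ is analytic, and the final decay rate of a trapped wave.

Haake et al. [2] found that, in the random matrix model with $M$ proportional to $N$, the resonances fill a cloud at a positive distance $\Gamma_g/2$ from the real axis. This gap was identified in [3] with the correlation length of the $S$-matrix. Lehmann, Savin, Sokolov and Sommers [1] then showed that it also governs time delay correlations; see [4] for a review. The limiting cloud is a Brown measure of the kind computed by Hall and Ho [5]. These macroscopic calculations do not tell how the resonances are arranged at the gap, or where the narrowest one lies.

Local statistics are known in related settings. For finitely many channels, they were found in [6] when time-reversal symmetry is broken, and the mean density was found in [7] when it is preserved. The extreme eigenvalue of the Ginibre ensemble in a given direction obeys a Gumbel law [8], which is universal for matrices with independent entries [9].

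With time-reversal symmetry, however, the effective Hamiltonian is complex symmetric. Numerical work [10] indicates that such matrices form a separate universality class, called AI$^\dagger$, for which no determinantal structure is known. For the Gaussian ensemble of this class, averages of characteristic polynomials were computed in [11]. Its mean density, including the edge profile, was obtained by Akemann, Fyodorov and Savin [12], who expected this profile to be universal.

Here we solve the edge problem for the model of [1], with fixed coupling and $M/N$ tending to a limit in $(0,1)$. Theorem 1 gives all correlation functions at the point of the cloud nearest to the real axis, and shows that they are those of class AI$^\dagger$. Theorem 2 gives
$$\Gamma_{\min}=\Gamma_g-2\ell u_N-\frac{\ell}{u_N}\,\mathcal G_N,\qquad u_N^2=\frac14\ln N-\frac34\ln\ln N+\ln\frac{g_3}{2\sqrt\pi\,\kappa^{3/4}},\tag{1}$$
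where $\mathcal G_N$ converges in law to a standard Gumbel variable. The constants $g_3,\kappa$ and the length $\ell\asymp N^{-1/2}$ are explicit.

Our method starts from a Kac–Rice formula, as in [12, 13]. Combining a partial Schur decomposition with a duality for characteristic polynomials follows work on deformed Ginibre matrices [14, 15]. Two features of the present problem need separate treatment. For given amplitudes only the Hermitian part is random, and the symmetry of the matrix produces an extra critical variable, the bilinear Gram matrix of the eigenvectors.

Section 2 defines the model. Section 3 localizes the resonance states near the gap. An exact formula for the correlation functions is derived in sec. 4 and evaluated in sec. 5. The two theorems are stated and proved in secs. 6 and 7.

## 2. The Model and Its Gap

The effective Hamiltonian is
$$\mathcal H=H-iW,\qquad W=\gamma VV^T.\tag{2}$$
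Here $H$ is a GOE matrix with $\langle H_{ij}H_{kl}\rangle=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/N$. The $N\times M$ matrix $V$ is independent of $H$ and has independent centred real Gaussian entries of variance $1/N$. The coupling $\gamma>0$ is fixed, and $m=M/N$ tends to a limit in $(0,1)$.

We shall work with a more general, non-random $W$.

**Assumption (W).** The matrices $W=W_N$ are real symmetric. Their spectral measures $\mu_N$ converge to a compactly supported measure $\mu$ which is not a point mass, and their spectra lie within $o(1)$ of $\operatorname{supp}\mu$. The equation $\int(w-w_0)^{-2}d\mu(w)=1$ has a root $w_0<\min\operatorname{supp}\mu$.

From now on $w_0$ is the corresponding root for $\mu_N$. Put
$$g_p=\int\frac{d\mu_N}{(w-w_0)^p},\quad \kappa=g_4-g_3^2,\quad \Gamma_g=2(w_0+g_1),\quad \ell=\frac{2}{g_3}\sqrt{\frac\kappa N},\quad R=\frac{2g_3}{\kappa}.\tag{3}$$
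Thus $g_2=1$. By the Cauchy–Schwarz inequality, $\kappa$ and $1-g_1^2$ have positive limits.

For the model (2) we evaluate (3) with the Marchenko–Pastur law of ratio $m$. Its Stieltjes transform has the inverse function $g\mapsto-1/g+m\gamma/(1+\gamma g)$. Hence $g_1$ is the positive root of $g_1^{-2}=1+m\gamma^2(1+\gamma g_1)^{-2}$, and
$$\Gamma_g=\frac{2m\gamma}{(1+\gamma g_1)^2},\qquad g_3=\frac1{g_1^3}-\frac{m\gamma^3}{(1+\gamma g_1)^3},\qquad \kappa=\frac{m\gamma^2}{g_1^4(1+\gamma g_1)^4}.\tag{4}$$
The number $g_1$ solves the cubic equation of [1] at the energy $-i\Gamma_g/2$. Therefore the energy difference $-i\Gamma_g$ is a pole of the time delay correlation function found there.

A second example is an independent GOE matrix $W$. Then $\mathcal H$ is the complex symmetric Gaussian ensemble, and the semicircle law gives $\Gamma_g=-2\sqrt2$, $g_3=2\sqrt2$, $\kappa=4$.

Call a quantity *negligible* if it is $O(N^{-D})$ for every $D$. In both examples, eigenvalue rigidity [16] gives the following outside an event of negligible probability. Assumption (W) holds along every sequence, and $w_0,g_1,g_3,g_4$ differ from their deterministic values by $O(N^{-0.9})$. Such errors are invisible on the scales below, and there are at most $N^k$ tuples of $k$ resonances. It therefore suffices to prove both theorems under (W).

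In the proofs we replace $W$ by $W-w_0$. Then $c\le W\le C$ and $N^{-1}\operatorname{tr}W^{-2}=1$. We study $X=H+iW$, the complex conjugate of $\mathcal H$, near $z_0=ig_1$, and write $z=z_0+x+i\hat y$. Constants $c,C>0$ may depend on the order $k$ of the correlation function.

## 3. Resonance States near the Gap

The spectrum of $X$ is almost surely simple, since its discriminant is a non-zero polynomial in $H$. For distinct eigenvalues $z_1,\dots,z_k$, orthonormalizing the eigenvectors gives an $N\times k$ matrix $U$ with
$$U^*U=1,\qquad XU=UT,$$
where $T$ is upper triangular with diagonal $z_1,\dots,z_k$. Put
$$A=U^*WU,\qquad B=U^TU,\qquad B_1=U^TWU.$$
For matrices of bounded size, $\|\cdot\|$ is the Hilbert–Schmidt norm. We call the tuple *regular* if the norms of
$$T-z_0,\quad B,\quad B_1,\quad U^TW^2U,\quad U^*W^2U-1$$
are all smaller than a constant $\delta$.

**Lemma 1.** *For every $k$ and $\delta>0$ there is $c>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, all $k$-tuples of eigenvalues with $\hat y_j\le c$ are regular.*

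*Proof.* We use a Fock space factorization in the spirit of Lehner [17]. In this proof $g_p$ and $\kappa$ denote their limits. On $\bigoplus_{n\ge1}L^2(\mu)^{\otimes n}$, let $\mathsf w$ be multiplication by $w$ in the first factor, and let $l\psi=1\otimes\psi$. Then $l^*\varphi(\mathsf w)l=\int\varphi\,d\mu$. In the vector state of $1\in L^2(\mu)$, the operator $\mathsf h=l+l^*$ is semicircular and free from $\mathsf w$.

Strong asymptotic freeness of GOE and deterministic matrices [18] gives
$$\|p(H,W)\|_{\rm op}\le\|p(\mathsf h,\mathsf w)\|_{\rm op}+\eta$$
with probability tending to one, for each noncommutative polynomial $p$ and each $\eta>0$. The left side is Lipschitz on $\{\|H\|_{\rm op}\le3\}$. By Gaussian concentration, the failure probability is exponentially small.

It suffices to show that finitely many such inequalities imply the assertion. If they do not, there is a sequence of irregular tuples with $\hat y_j\le o(1)$ along which all the inequalities eventually hold. The Hilbert space ultraproduct then carries a representation of $C^*(\mathsf h,\mathsf w)$. It extends, on a larger space, to a representation of $C^*(l,\mathsf w)$ [19]. The limits of $U$ and $\bar U$ are isometries $U,U'$ from $\mathbb C^k$ to this space, with
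$$(\mathsf h+i\mathsf w)U=UT,\qquad(\mathsf h-i\mathsf w)U'=U'\bar T.$$

The operators $S=-i\mathsf w^{-1}l$ and $S'=\kappa^{-1/2}(\mathsf w^{-1}-g_3)S$ are isometries with $S^*S'=0$, and
$$\mathsf h+i\mathsf w-z_0=i(1-S^*)\,\mathsf w\,(1+S).\tag{5}$$
The map $\psi\mapsto\tilde\psi(t)=\sum_{n\ge0}t^nS'^*S^{*n}\psi$ is a contraction into the vector-valued Hardy space. It turns $S$ into multiplication by $t$, and $S'p$ into the constant $p$. It annihilates eigenvectors of $S$.

Let $v\in\operatorname{Ran}U$ be an eigenvector with eigenvalue $z_0+i\lambda$, so that $\operatorname{Re}\lambda\le0$. Put $u=\mathsf w(1+S)v$. By (5), $(1-S^*)u=\lambda v$, whence
$$(1-SS^*+S-S^*)u=\lambda\,\mathsf w^{-1}u.$$
Taking the real part of the scalar product with $u$ gives $(1-SS^*)u=0$. Thus $u=Sp$, and the last equation yields
$$(1+\lambda g_3t-t^2)\,\tilde p(t)=-\lambda\sqrt\kappa\,p.$$
The polynomial has a root in the closed unit disc, so $\lambda p=0$. If $p=0$ then $\lambda v=0$. In either case $\lambda=0$, so $T-z_0$ is nilpotent.

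Next suppose that $(1-S^*)\mathsf w(1+S)v=v_0$ with $Sv_0=-v_0$, and again put $u=\mathsf w(1+S)v$. Then $u-v_0/2$ is fixed by $S^*$, hence by $S$. Therefore $u=Sp$ for some $p$, and $\tilde u=0$. From $(1+S)v=g_3u+\sqrt\kappa S'p$ we get $(1+t)\tilde v=\sqrt\kappa\,p$. This forces $p=0$, so $v_0=0$ and $Sv=-v$.

Applying this to the columns of $U$ in turn gives $T=z_0$ and $SU=-U$. The same argument with $-S$ in place of $S$ gives $SU'=U'$. Consequently $U'^*U=0$. Since each $S^*\mathsf w^jS$ is a scalar, also $U'^*\mathsf w^jU=0$ and $U^*\mathsf w^2U=1$. This contradicts irregularity. ∎

## 4. The Kac–Rice Representation

For a complex random matrix with a density, the partial Schur decomposition (see [14]) gives
$$\Big\langle\sum\varphi(U,T)\Big\rangle=\prod_{j=1}^k\frac{\pi^{N-j}}{(N-j)!}\int dU\,dT\,\varphi\prod_{j<l}|z_j-z_l|^2\Big\langle\delta(XU-UT)\prod_j|\det(z_j-X')|^2\Big\rangle.\tag{6}$$
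The sum runs over ordered $k$-tuples of distinct eigenvalues, and $\varphi$ does not depend on the phases of the columns of $U$. The measure $dU$ is normalized Haar measure, $dT=\prod_{j\le l}d^2T_{jl}$, and $X'$ is the operator induced by $X$ on $\mathbb C^N/\operatorname{Ran}U$. We first evaluate (6) for our $X$, and then justify its use.

Let
$$P=\sqrt2\,(\operatorname{Re}U,\operatorname{Im}U),\qquad G=P^TP,\qquad Z=PG^{-1/2},\qquad Y=Z^TWZ.$$
A fixed unitary change of basis turns $P$ into $(U,\bar U)$. In that basis, which we use freely,
$$G=\begin{pmatrix}1&\bar B\\B&1\end{pmatrix},\qquad G^{1/2}YG^{1/2}=\begin{pmatrix}A&\bar B_1\\B_1&\bar A\end{pmatrix},\qquad\Lambda:=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
Let $\Pi=1-ZZ^T$. The subscript $\perp$ denotes compression to $\operatorname{Ran}\Pi$. For $T$ we write $\operatorname{Re}T=(T+T^*)/2$ and $\operatorname{Im}T=(T-T^*)/2i$.

Under $dU$, the real frame $Z$ is Haar distributed and independent of $B$. Conditioning the Wishart law shows that $B$ has density proportional to $(\det G)^{(N-2k-1)/2}$ with respect to $\prod_{j\le l}d^2B_{jl}$. The normalizing constant is asymptotic to $(N/2\pi)^k(N/\pi)^{k(k-1)/2}$.

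The equation $XU=UT$ prescribes $HZ$ and leaves the GOE block $H_\perp$ free. With $h=Z^THZ$, the law of $HZ$ is
$$2^{-k}\Big(\frac N{2\pi}\Big)^{kN-k^2+k/2}\prod_{i<j}\delta(h_{ij}-h_{ji})\,e^{-N\mathcal E},\qquad\mathcal E=\tfrac12\operatorname{tr}Z^TH\Pi HZ+\tfrac14\operatorname{tr}h^2.$$
Passing from $HZ$ to $HU$ replaces the product of delta functions by
$$2^{kN+k-2k^2}(\det G)^{-(N-2k+1)/2}\,\delta(A-\operatorname{Im}T)\,\delta(BT-T^TB),$$
with one delta function for each independent entry. On their support,
$$\mathcal E=\tfrac12\operatorname{tr}\Sigma\,(Z^TW^2Z-Y^2)+\tfrac14\operatorname{tr}\Big[\begin{pmatrix}\operatorname{Re}T&0\\0&\overline{\operatorname{Re}T}\end{pmatrix}-iG^{-1}\begin{pmatrix}0&\overline{B_1-BA}\\B_1-BA&0\end{pmatrix}\Lambda\Big]^2,\tag{7}$$
where $\Sigma=G^{1/2}\Lambda G^{-1}\Lambda G^{1/2}$.

The constraint $BT=T^TB$ is the triangular system
$$(z_l-z_j)B_{jl}=\sum_{p<j}T_{pj}B_{pl}-\sum_{p<l}B_{jp}T_{pl},\qquad j<l.\tag{8}$$
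It determines $B$ from its diagonal, and its Jacobian cancels the Vandermonde factor in (6). The density of regular tuples is therefore
$$\rho^{\rm reg}_k(z)=C_N\int\frac{\prod_{j<l}d^2T_{jl}\prod_jd^2B_{jj}}{\det G}\int dZ\;\mathbf 1_{\rm reg}\,\delta(A-\operatorname{Im}T)\,e^{-N\mathcal E}\,\mathcal J.\tag{9}$$
Here $\mathcal J=\langle\prod_j|\det(z_j-X')|^2\rangle_{H_\perp}$, and Stirling's formula gives
$$C_N\sim2^{-k^2}(2\pi)^{-2k}N^ke^{kN}.$$

To justify (9), add to $X$ a complex Ginibre matrix whose variance tends to zero. Take $\varphi$ continuous, with compact support in the regular set with distinct $z_j$. The left side of (6) converges because the spectrum of $X$ is simple.

On the right side, the delta functions are replaced by Gaussian approximate identities. These converge because the constraints define a submersion. Indeed, on their zero set $Z^TW\Pi WZ=1-g_1^2+O(\delta)$ is positive, so $Y$ can be varied freely at fixed $B$ and $T$. The second constraint is non-degenerate by (8). Monotone convergence then gives (9).

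## 5. Evaluation of the Averages

Put $\varepsilon=(N\kappa)^{-1/4}$, $L=\ln N$, $\mathsf x=\operatorname{diag}(x_j)$, and
$$\hat A=A-g_1,\qquad n=B_1-\Big(\frac2{g_3}-g_1\Big)B,\qquad\varrho=\max\big(\|\mathsf x\|,\|B\|,\|\hat A\|^{1/2},\|n\|^{1/2}\big).$$
Define scaled variables by
$$T=z_0-i\ell\tau,\qquad B=\frac{g_3\varepsilon}2\,\beta,\qquad s=\frac{\tau+\tau^*}2+\frac{\mathsf x^2}{2R\ell},\qquad s_j=s_{jj}.\tag{10}$$
The *window* is the set $|x|\le\varepsilon L$, $|\hat y|\le\varepsilon^2L^2$. The *core* is the set $\varrho\le\varepsilon L^2$. We fix $\delta$ sufficiently small.

Let $g(\zeta)=\int(w-\zeta)^{-1}d\mu_N$. Near $z_0$, define the small quantity $\zeta=\zeta(z)$ by $z=i(\zeta+g(\zeta))$, and put
$$f(z)=\operatorname{Re}\Big[2\int\ln(w-\zeta)\,d\mu_N-g(\zeta)^2\Big].$$
With $\lambda=\hat y-ix$ we have $\zeta=\lambda/2-g_3\lambda^2/8-\kappa\lambda^3/16+O(\lambda^4)$, and the $\lambda$-derivative of the bracket is $-2g(\zeta)$. Hence
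$$f(z)=f(z_0)-2g_1\hat y+\frac{x^2-\hat y^2}2+\frac{g_3}4x^2\hat y-\frac\kappa{32}x^4+O(\varrho^5).\tag{11}$$

### 5.1. The eigenvector integral

**Lemma 2.** *Let $B,B_1,T-z_0$ have norms below $\delta$, with $BT=T^TB$. At $A=\operatorname{Im}T$, the image of $e^{-N\mathcal E}dZ$ under $Z\mapsto(A,B_1)$ has density $\chi e^{N\Phi}$, where $\chi\le N^C$ and*
$$N\Big(\Phi+k+\sum_jf(z_j)\Big)=-\operatorname{tr}s^2-\tfrac14\operatorname{tr}(\bar\beta\beta-2s)^2-\frac{Ng_3^2}{2\kappa}\|n-n_*\|^2+O(N\varrho^5).\tag{12}$$
*Here $n_*=i\kappa(B\mathsf x+\mathsf xB)/(2g_3^2)$.*

*Uniformly in the core, $\chi\sim\kappa^{-k(2k+1)/2}\chi_0$, where $\chi_0$ normalizes the weight $e^{-N(\|A\|^2+\|B_1\|^2)/2}$. Moreover, in the core and outside an event of negligible conditional probability, the configuration is regular and*
$$Z^TW^{-1}Z=g_3+\frac{2\kappa}{g_3}(G-1)+O(\varepsilon^2L^4),\qquad Z^TW^{-2}Z=g_4+O(\varepsilon L^2).\tag{13}$$

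*Proof.* **Gaussian representation.** Take $W=\operatorname{diag}(w_i)$. For real symmetric $K_0,K_1$, put $K(w)=\Sigma w^2+K_1w+K_0$ and minimize
$$-\tfrac12\int\ln\det K\,d\mu_N+\tfrac12\operatorname{tr}(K_0+K_1Y+\Sigma Y^2)-k.\tag{14}$$
This function is strictly convex. Its critical equations are $\int K^{-1}d\mu_N=1$ and $\int wK^{-1}d\mu_N=Y$. At $\Sigma=1$, $Y=g_1$, they are solved by $K=w^2$, with Hessian $\frac12\left(\begin{smallmatrix}g_4&g_3\\g_3&1\end{smallmatrix}\right)\otimes1$. The minimizer and the minimum $\mathcal S$ are therefore analytic nearby, uniformly in $N$.

Let $Z$ now have independent centred Gaussian rows with covariances $K(w_i)^{-1}/N$. Let $p_K$ be the density of $(Z^TZ,Z^TWZ)$, whose mean is $(1,Y)$. Let $p_1$ be the density of $Z^TZ$ for $K=1$. Since Haar measure is a conditioned Gaussian measure,
$$\int dZ\,\delta(Z^TWZ-Y)\,e^{-\frac N2\operatorname{tr}\Sigma(Z^TW^2Z-Y^2)}=e^{N\mathcal S}\,\frac{p_K(1,Y)}{p_1(1)}.$$
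The characteristic function of $\sqrt N(Z^TZ,Z^TWZ)$ at $t=(t_0,t_1)$ has modulus at most
$$\prod_i\big(1+c\|t_0+w_it_1\|^2/N\big)^{-1/4}\le\big(1+c\|t\|^2/N\big)^{-cN},$$
because $\mu$ is not a point mass. Fourier inversion gives a uniform local limit theorem. As $\operatorname{tr}Y^2=2\|A\|^2+2\|B_1\|^2$ at $B=0$, this proves the claims on $\chi$.

Order the $w_i$ and split the rows into odd and even ones. The same bound holds for each half. Thus conditioning on $(1,Y)$ increases probabilities of events depending on one half by at most a constant factor. Bernstein's inequality gives
$$Z^TW^pZ=\int w^pK^{-1}d\mu_N+O(\varepsilon^2L^4),\qquad p=2,-1,-2,$$
outside a negligible event.

With $\mathsf b=G-1$ we have $\Sigma=1+2\mathsf b+O(\varrho^2)$ and $Y=g_1+2(1/g_3-g_1)\mathsf b+O(\varrho^2)$. The critical equations give $K=e^{2\mathsf b}(w-\mathsf b/g_3)^2+O(\varrho^2)$. This proves (13) and regularity.

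**Expansion of the exponent.** By (7),
$$\Phi=\Phi_0-\tfrac12\operatorname{tr}(\operatorname{Re}T)^2+\operatorname{Im}\operatorname{tr}\big[\operatorname{Re}T\,(1-\bar BB)^{-1}\bar B(B_1-BA)\big],$$
where $\Phi_0(\hat A,B,n)$ is $\mathcal S$ minus the last term of (7) with $\operatorname{Re}T$ omitted. We claim that
$$\Phi_0=-k-kf(z_0)+2g_1\operatorname{tr}\hat A+\tfrac12\|\hat A\|^2-\frac{g_3^2}{2\kappa}\big(\|\hat A\|^2+\|n\|^2\big)-\frac2{g_3}\operatorname{tr}\hat A\bar BB-\frac{4\kappa}{g_3^4}\operatorname{tr}(\bar BB)^2+O(\varrho^5).\tag{15}$$

The function $\Phi_0$ is invariant under $U\mapsto U\mathsf u$ for $\mathsf u\in U(k)$, and under complex conjugation. It is additive for direct sums. Its Taylor terms through order $\varrho^4$ are determined by diagonal arguments, for the following reasons:

- Each single argument can be diagonalized.
- For diagonal $B$, invariance under diagonal sign matrices removes terms linear in off-diagonal entries of $\hat A$ or $n$.
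- Phase invariance excludes terms bilinear in $\hat A$ and $n$.

By phase invariance and conjugation, it then suffices to take $k=1$ with $B,n$ real.

Write $B=\tanh b$ and $a=(B_1-AB)\cosh b$. Then $\Sigma=\operatorname{diag}(e^{\pm2b})$, $Y=\operatorname{diag}(A\pm ae^{\mp b})$ and $\Phi_0=\mathcal S-a^2/2$. Define $c_\pm$ by $g'(c_\pm)=e^{\pm2b}$, and put
$$g_\pm=g(c_\pm),\qquad a'=a-g_+e^{-b}+g_-e^b.$$
The trial functions $K_\pm=e^{\pm2b}(w-c_\pm)^2$ satisfy the first critical equation. They miss the second by $\nu_\pm=A-c_\pm-g_\mp\pm a'e^{\mp b}$, which is $O(\varrho^2)$. Correcting (14) with its Hessian gives
$$\Phi_0=\sum_\pm\Big[(A-c_\pm)g_\pm-\int\ln(w-c_\pm)d\mu_N\Big]-g_+g_--1-\frac{a'^2}2+\Big(\frac12-\frac{g_4}{4\kappa}\Big)(\nu_+^2+\nu_-^2)+O(\varrho^5).$$

The inverse of $\eta=g(c)-g_1$ is $c=\eta-g_3\eta^2+(g_3^2-\kappa)\eta^3+\cdots$. Put $d=\kappa b^2/g_3^3$. Up to $O(\varrho^3)$,
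$$g_\pm=g_1\pm\frac b{g_3}+\frac{b^2}{2g_3}-\frac{3d}2,\qquad a'=n,\qquad\nu_\pm=\hat A+3d\pm n.$$
The derivative of $-cg-\int\ln(w-c)d\mu_N$ with respect to $g$ is $-c$. So the first three terms of $\Phi_0$ add up to
$$-1-f(z_0)+2g_1\hat A+\hat A\Big(\frac{b^2}{g_3}-3d\Big)-\frac92d^2+\frac{g_3^2}{2\kappa}d^2+O(\varrho^5).$$
Adding the remaining terms gives (15).

Finally, $\operatorname{tr}(\operatorname{Re}T)^2-\|\hat A\|^2=\sum_j(x_j^2-\hat y_j^2)$. The last term of $\Phi$ equals $\operatorname{Im}\operatorname{tr}(\mathsf x\bar Bn)+O(\varrho^5)$, and (8) gives $B\mathsf x-\mathsf xB=O(\varrho^3)$. Completing the square in $n$ and adding (11) proves (12). ∎

### 5.2. The determinants

Put $\zeta_j=\zeta(z_j)$ and
$$\Theta_{jl}=N\varepsilon^2\Big(1-\int\frac{d\mu_N}{(w-\zeta_j)(w-\bar\zeta_l)}\Big).$$
With $\varrho_z=\max_j(|x_j|,|\hat y_j|^{1/2})$, the expansion of $\zeta$ gives
$$\Theta_{jl}=s_j+s_l+\frac{i(x_j-x_l)}\ell+\frac{g_4(x_j-x_l)^2}{4g_3\ell}+O(\varrho_z^3/\ell).\tag{16}$$

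Represent quaternions by $2\times2$ matrices, and let $\operatorname{Tr}$ be the trace in this representation. For a self-dual matrix, $\operatorname{Qdet}$ denotes the Pfaffian square root of its determinant, with $\operatorname{Qdet}1=1$. For a $k\times k$ real quaternion matrix $q$, define
$$\mathcal P=|\det\beta|^{2k}\operatorname{Qdet}\begin{pmatrix}I&iq\otimes1_k\\iq^*\otimes1_k&\bar I\end{pmatrix},\qquad I=\bigoplus_{j=1}^k\big[\beta^{-1}(\tau_{jj}-\tau^T)+\bar\beta\big],\tag{17}$$
$$\mathcal D=\int dq\;\mathcal P\,\exp\Big(-\sum_{j,l}\Theta_{jl}|q_{jl}|^2-\tfrac12\sum_{j,l}|(qq^*)_{jl}|^2\Big),\tag{18}$$
where $dq$ is Lebesgue measure on $\mathbb R^{4k^2}$.

Write (17) as a Grassmann integral. Substitute $\bar\psi\to\beta\bar\psi$ in the first block and $\bar\psi\to\bar\beta\bar\psi$ in the second. This absorbs both the prefactor and the inverse of $\beta$, so $\mathcal P$ is a polynomial. Each difference $\tau_{jj}-\tau_{ll}$, and each conjugate difference, multiplies a single Grassmann monomial. Their total contribution is therefore bounded by
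$$\Delta=\prod_{j\ne l}\big(1+|\tau_{jj}-\tau_{ll}|\big)^2.$$
The same remarks apply if a self-dual perturbation is added to the matrix in (17).

**Lemma 3.** *(a) If all $\operatorname{Re}\Theta_{jl}\ge-C$, then $\mathcal J\le N^{C'}e^{N\sum f(z_j)}$ for regular configurations.*

*(b) Let the $z_j$ lie in the window, with $s_j\ge-C$. Then $|\mathcal D|$ is bounded by a fixed polynomial in $\|\beta\|$ and the $|\tau_{jl}|$, $j<l$. In the core, under (13),*
$$\mathcal J=2^k(g_3/\pi)^{2k^2}e^{N\sum f(z_j)}\big(\mathcal D+O(N^{-1/5})\big).$$

*Proof.* **Duality.** Put $F=\Pi W\bar U$. Write $X'$ in the basis formed by $\bar U$ and a real basis of $\operatorname{Ran}\Pi$. Using $X\bar U=\bar U\bar T+2iW\bar U$ and $X^T=X$, we find
$$\det(z-X')=\frac{\det B}{\det G}\det\begin{pmatrix}B^{-1}(z-T^T)+\bar B(\bar T-z)+2i\bar B_1&2F^T\\2F&z-X_\perp\end{pmatrix}.\tag{19}$$
The matrix on the right is symmetric. Non-invertible $B$ are covered by continuity.

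For complex symmetric $D_1,\dots,D_{2k}$, with $H_\perp$ placed in the lower corner, the GOE–GSE duality [20] reads
$$\Big\langle\prod_a\det(D_a-H_\perp)\Big\rangle=\Big\langle\operatorname{Qdet}\Big(\bigoplus_aD_a+i\sigma\otimes\Pi\Big)\Big\rangle_\sigma.$$
Here $\sigma$ is a $2k\times2k$ quaternion Hermitian matrix with weight $e^{-N\operatorname{Tr}\sigma^2/4}$. The identity holds for arbitrary $D_a$, because in Grassmann variables both averages produce the same quartic term.

Apply it to (19) and its complex conjugate. Put $r_j(w)=i/(w-\zeta_j)$ and $r=\operatorname{diag}(r_j,\bar r_j)$, and shift $\sigma\to\sigma+i\int r\,d\mu_N$. The large block becomes $\mathcal K(W_\perp)$, where $\mathcal K(w)=r(w)^{-1}+i\sigma$.

**Large $\sigma$.** After absorbing $\det B$ as above, the border has bounded Hilbert–Schmidt norm. Apply Hadamard's inequality in a singular basis of the large block. At $z_j=z_0$ it bounds the exponential rate of the integrand by
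$$kf(z_0)-\tfrac14\int\operatorname{Tr}\phi\big((\Lambda-\sigma/w)^2\big)d\mu,\qquad\phi(t)=t-1-\max(\ln t,-2).$$
The function $\phi$ is continuous and positive except at $t=1$. So the integral vanishes only if $\sigma^2=w(\Lambda\sigma+\sigma\Lambda)$ for two values of $w$, that is, only if $\sigma=0$. It grows quadratically at infinity. Given a small $\delta'$, and then a small enough $\delta$, the region $\|\sigma\|>\delta'$ therefore contributes $O(e^{N\sum f(z_j)-cN})$. We remove it by a smooth cutoff.

**Small $\sigma$.** Take the Schur complement of the large block. The polynomial $\operatorname{Qdet}\mathcal K(w)$ is monic, with $2k$ small roots $\omega_a$. Replacing $W_\perp$ by $W$ in the determinant of the large block extracts the factor
$$\prod_a\det Z^T(W-\omega_a)^{-1}Z.$$
This factor is bounded and analytic in $\sigma$. In case (b) it equals $g_3^{4k^2}+O(\varepsilon L^2+\|\sigma\|)$.

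The remaining exponential is $e^{N\sum f(z_j)+N\Psi}$, where
$$\Psi=-\tfrac14\operatorname{Tr}\sigma^2+\tfrac12\int\operatorname{Tr}\big[\ln(1+ir\sigma)-ir\sigma\big]d\mu_N.$$
Write $\sigma=\sigma_e+\sigma_o$, where $\sigma_e=N^{-1/2}\mathsf e$ commutes with $\Lambda$ and $\sigma_o=\varepsilon\left(\begin{smallmatrix}0&q\\q^*&0\end{smallmatrix}\right)$. Then
$$N\Psi=-\sum_{j,l}\Theta_{jl}|q_{jl}|^2-\frac N2\operatorname{Tr}\Big(\sigma_e-\frac{g_3}2\Lambda\sigma_o^2\Big)^2-\frac{N\kappa}8\operatorname{Tr}\sigma_o^4+\mathcal R,$$
with $|\mathcal R|\le C(\delta+\delta')(\|\mathsf e\|^2+\|q\|^4)$. The factor from the Schur complement is bounded once $\det B$ is absorbed. This proves (a).

**The Schur complement.** For (b), use the identity
$$Z^TW\Pi(W_\perp-\omega)^{-1}\Pi WZ=Y-\omega-\big[Z^T(W-\omega)^{-1}Z\big]^{-1}.$$
Its value and derivative at $\omega=0$, together with (13), give
$$F^TW_\perp^{-1}F=\Big(\frac1{g_3}-g_1+\frac{2\kappa}{g_3^3}\Big)\bar B+O(\varepsilon^2L^4),$$
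$$F^TW_\perp^{-2}\bar F=\frac\kappa{g_3^2}+O(\varepsilon L^2),\qquad F^TW_\perp^{-2}F=O(\varepsilon L^2).$$
Also $\bar B(\bar T-z_j)+2i\bar B_1=4i(1/g_3-g_1)\bar B+O(\varrho^2)$ and $\mathcal K^{-1}=r-ir\sigma r+O(\|\sigma\|^2)$. Hence the Schur complement equals
$$\frac{4\kappa\varepsilon}{g_3^2}\Big[\begin{pmatrix}-iI&iq\otimes1\\iq^*\otimes1&i\bar I\end{pmatrix}+\mathcal R'\Big].$$
Without $\mathcal R'$, its Qdet multiplied by $|\det B|^{2k}$ is $\ell^{2k^2}\mathcal P$.

By Taylor's formula, $\mathcal R$, $\mathcal R'$ and each of their derivatives in $q$ are bounded by $\varepsilon L^C(1+\|\mathsf e\|+\|q\|)^C$. The Gaussian integral over $\mathsf e$ contributes $2^{-k(2k-1)}$, and the normalization of $\sigma_o$ contributes $(N\varepsilon^2/\pi)^{2k^2}$. Since $N\varepsilon^2g_3\ell=2$, we obtain the stated prefactor.

This prefactor multiplies $\mathcal D$ plus an error
$$\varepsilon L^C\Delta\int e^{-\sum\Theta_{jl}|q_{jl}|^2}a(q)\,dq,$$
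where $a$ and each of its derivatives are uniformly $O(e^{-c\|q\|^4})$.

**The oscillatory integral.** If $a(q)=\int\hat a(p)e^{ip\cdot q}dp$ and $\operatorname{Re}\Theta_{jl}>0$, then
$$\int e^{-\sum\Theta_{jl}|q_{jl}|^2}a\,dq=\prod_{j,l}\frac{\pi^2}{\Theta_{jl}^2}\int\hat a(p)\,e^{-\sum|p_{jl}|^2/(4\Theta_{jl})}dp.\tag{20}$$
Moving a fixed factor $e^{C\|q\|^2}$ into $a$, we see that the left side is $O(\prod(1+|\Theta_{jl}|)^{-2})$ whenever the $\operatorname{Re}\Theta_{jl}$ are bounded below. By (16), this is $O(1/\Delta)$. This bounds both the error and $\mathcal D$. ∎

## 6. Correlation Functions at the Edge

Introduce the local coordinates
$$\xi_n=\frac1\ell\Big(\frac{\Gamma_g-\Gamma_n}2+iE_n\Big).$$
The gap corresponds to $\operatorname{Re}\xi>0$.

**Theorem 1.** *Assume (W), or let $W$ be either random example of sec. 2. For every $k$ and every continuous compactly supported $\varphi$ on $\mathbb C^k$,*
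$$\Big\langle\sum_{n_1,\dots,n_k\ \rm distinct}\varphi(\xi_{n_1},\dots,\xi_{n_k})\Big\rangle\longrightarrow\int\varphi\,\rho_k\prod_jd^2\xi_j,$$
*where*
$$\rho_k=\frac{2^{-5k/2}}{\pi^{2k+5k^2/2}}\int\prod_{j<l}d^2\tau_{jl}\prod_jd^2\beta_{jj}\;e^{-\operatorname{tr}s^2-\frac14\operatorname{tr}(\bar\beta\beta-2s)^2}\,\mathcal D.\tag{21}$$
*Here $\tau$ is upper triangular with diagonal $\xi_1,\dots,\xi_k$, and $s=(\tau+\tau^*)/2$. The symmetric matrix $\beta$ is determined from its diagonal by $\beta\tau=\tau^T\beta$. The factor $\mathcal D$ is (18) with $\Theta_{jl}=\xi_j+\bar\xi_l$.*

*In particular, the model (2) and the complex symmetric Gaussian ensemble have the same limits.*

*Proof.* We treat the whole window, as this is needed in sec. 7. Let the $z_j$ be distinct points of it with $s_j\ge-C$. Let $\tilde\rho_k$ be the integral (21) with $\tau$, $s$ and $\Theta$ as defined in sec. 5.

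The explicit part of (12) is homogeneous of order four under the scaling that defines $\varrho$. At $x_j=\hat y_j=0$ it is strictly negative unless all variables vanish. Hence, outside the core and for small $\delta$, the right side of (12) is at most $-cN\varrho^4\le-cL^8$. By Lemma 3, this region is negligible both in (9) and in $\tilde\rho_k$. So is the event on which (13) or regularity fails.

In the core, $N\varrho^5\to0$ and the integrand of (9) is non-negative. Insert Lemmas 2 and 3. Integration over $n$, including the factor $\chi$, gives
$$\kappa^{-k(2k+1)/2}\Big(\frac N{2\pi}\Big)^{k/2}\Big(\frac N\pi\Big)^{k(k-1)/2}\Big(\frac\kappa{g_3^2}\Big)^{k(k+1)/2}.$$
The rescaling (10), including that of the $z_j$, contributes $\ell^{k(k+1)}(g_3\varepsilon/2)^{2k}$. Multiply these factors by $C_Ne^{-kN}$ and by $2^k(g_3/\pi)^{2k^2}$. All powers of $N$, $\kappa$ and $g_3$ cancel, and the constant in (21) remains.

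The core has volume at most $L^C$ in the scaled variables. Thus, uniformly,
$$\ell^{2k}\rho_k^{\rm reg}=(1+o(1))\,\tilde\rho_k+O\big(N^{-1/6}e^{-\sum s_j^2}\big),\qquad|\tilde\rho_k|\le L^Ce^{-\sum s_j^2},\tag{22}$$
up to negligible terms.

For bounded $\xi_j$ we have $\mathsf x^2/\ell\to0$ and $\Theta_{jl}\to\xi_j+\bar\xi_l$. Dominated convergence gives $\tilde\rho_k\to\rho_k$, with a locally uniform bound. Irregular tuples contribute $O(N^ke^{-cN})$ by Lemma 1. ∎

For $k=1$ we have $\mathcal P=|\beta|^2(|\beta|^2+|q|^2)$. With $s=\operatorname{Re}\xi$, the density is
$$\rho_1(s)=\frac{e^{-s^2}}{4\pi\sqrt{2\pi}}\int_0^\infty\!\!\int_0^\infty ab(a+b)\,e^{-(a-2s)^2/4-2sb-b^2/2}\,da\,db.$$
By Theorem 1, this is the edge profile of the Gaussian ensemble studied in [12]. It tends to $1/\pi$ as $s\to-\infty$. Inside the gap,
$$\rho_1(s)\sim\frac{e^{-s^2}}{2\sqrt2\,\pi},\qquad s\to+\infty.$$
In the same units the Ginibre profile is $\operatorname{erfc}(\sqrt2s)/2\pi$, whose decay exponent is twice as large.

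## 7. The Narrowest Resonance

With $u_N>0$ as in (1), put
$$t_n=E_n\sqrt{\frac{u_N}{R\ell}},\qquad v_n=2u_N\Big(\frac{\Gamma_g-\Gamma_n}{2\ell}-u_N\Big).$$

**Theorem 2.** *Under the hypotheses of Theorem 1, on every half-plane $v\ge v_0$ the points $(t_n,v_n)$ converge in law to a Poisson process of intensity $\pi^{-1/2}e^{-t^2-v}\,dt\,dv$. In particular,*
$$\operatorname{Prob}\Big(\Gamma_{\min}\ge\Gamma_g-2\ell u_N-\frac{\ell v}{u_N}\Big)\longrightarrow\exp(-e^{-v}).$$
*The energy of the narrowest resonance is asymptotically Gaussian, with mean zero and variance $R\ell/(2u_N)$, and asymptotically independent of its width.*

*Proof.* **Points outside the window.** By Lemma 1, we need only consider regular eigenvalues. Take $k=1$ and $\hat y\le0$. Then $\ell s\ge c(x^2+|\hat y|)$, so $\Theta_{11}\ge0$ by (16). For small $\delta$, the right side of (12) is at most $-cN\varrho^4$. Lemma 3(a) gives
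$$\rho_1^{\rm reg}(z)\le N^Ce^{-cN(x^4+\hat y^2)}.$$
The expected number of eigenvalues with $\hat y\le0$ outside the window is therefore negligible. The same holds for $k$-tuples containing such an eigenvalue.

**Separated points.** Let $z_1,\dots,z_k$ lie in the window, with $v_j\ge v_0$ and $|x_j-x_l|\ge N^{-1/3}$ for $j\ne l$. Then $s_j\ge c\sqrt L$ and $|\tau_{jj}-\tau_{ll}|\ge cN^{1/6}$. In the core, (8) shows that the off-diagonal entries of $\beta$ are $O(N^{-1/6}L^C)$. The exponent in (21) becomes
$$-\sum_js_j^2-\tfrac14\sum_j\big(|\beta_{jj}|^2-2s_j\big)^2-\sum_{j<l}|\tau_{jl}|^2+o(1).$$

In the Grassmann integral for $\mathcal P$, the leading term uses all the large differences. Only the variables with equal indices remain, and they decouple. Thus, coefficientwise in $q$,
$$\mathcal P=\prod_{j\ne l}|\tau_{jj}-\tau_{ll}|^2\Big[\prod_j|\beta_{jj}|^2\big(|\beta_{jj}|^2+|q_{jj}|^2\big)+O(N^{-1/7})\Big].$$

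The last integral in (20) differs from $a(0)$ by at most $\int|p|^2|\hat a|\,dp\,/\min|\Theta_{jl}|$, and this minimum tends to infinity. We have $\Theta_{lj}=\overline{\Theta_{jl}}$. By (16), $\Theta_{jj}\sim2s_j$ and $|\Theta_{jl}|\sim|\tau_{jj}-\tau_{ll}|$ for $j\ne l$. The large differences cancel, leaving
$$\mathcal D=\pi^{2k^2}\prod_j(2s_j)^{-2}\Big[\prod_j|\beta_{jj}|^4+o(1)\prod_j\big(1+|\beta_{jj}|^4\big)\Big].$$

Each $\tau_{jl}$ integral gives $\pi$, and
$$\int|\beta|^4e^{-(|\beta|^2-2s)^2/4}d^2\beta\sim8\pi^{3/2}s^2.$$
By (22), uniformly and up to a negligible term,
$$\ell^{2k}\rho_k^{\rm reg}=(1+o(1))\prod_j\frac{e^{-s_j^2}}{2\sqrt2\,\pi}.\tag{23}$$

**Factorial moments.** In the variables $(t,v)$,
$$s=u_N+\frac{v+t^2}{2u_N},\qquad\frac{dx\,d\hat y}{\ell^2}=\frac{\sqrt{R/\ell}}{2u_N^{3/2}}\,dt\,dv.$$
The choice (1) gives $\sqrt{R/\ell}\;u_N^{-3/2}e^{-u_N^2}\to4\sqrt{2\pi}$. Also $s^2\ge u_N^2+v+t^2$, and the difference tends to zero on compact sets. Hence (23), written in these variables, converges to $\prod_j\pi^{-1/2}e^{-t_j^2-v_j}$ and is dominated by a multiple of this limit.

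The remaining tuples have $|t_j-t_l|\le N^{-1/12}L$ for some $j\ne l$. By the bound in (22), their expected number is $O(N^{-1/12}L^C)$.

All factorial moment measures on $v\ge v_0$, including their total masses, therefore converge to those of the stated Poisson process. The method of moments completes the proof. ∎

## 8. Summary

For the time-reversal invariant matrix model with proportionally many channels, we have determined the fine structure of the gap that governs time delay correlations. At the band centre the edge of the resonance cloud has thickness of order $N^{-1/2}$. All its correlation functions are those of complex symmetric Gaussian matrices. The narrowest resonance lies deeper in the gap by a factor of order $\sqrt{\ln N}$, and its width is given by (1), with the constants (3) and (4).

Both results hold for every coupling matrix satisfying (W). The proofs use the Gaussian law of $H$. They do not cover the interior of the cloud, its boundary away from the band centre, or the limit $M/N\to0$.
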